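# Exact limits of feature selection in the classification of sparse high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Fisher's rule applied to a selected subset of $b$ independent Gaussian feature blocks of fixed size. In the model of Pavlenko, Stepanova and Thompson, one class mean is known, the sample size is $b^\theta$, and $b^{1-\beta}$ blocks have noncentrality at least $2r\log b$, where $(1-\theta)/2<\beta<1-\theta$. These authors proved that a Lepski-type selector gives vanishing risk for $r>\beta$, or for $r>\beta+\theta/2$ if the covariance matrix is estimated. We determine how far this can be improved. Let $\rho^*$ be the classification boundary. For $r<\max\{\beta/3,\rho^*(\beta)\}$, no selector brings the limiting maximum risk below $1/2$. The Lepski-type selector attains this bound, and does so for an estimated covariance matrix too if its threshold is not inflated. The weighted Kolmogorov–Smirnov selectors proposed for weak signals do not: for the higher criticism weight and its iterated-logarithm modifications, the exact boundary is $\max\{3\beta/5,\rho^*(\beta)\}$. We find the boundary for every continuous regularly varying weight of index $\gamma\in(0,1)$, and extend the results to two unknown means with unequal sample sizes. There, for $\theta<1/3$, one extra observation in one class makes every shift-invariant selector suboptimal. If the cut-off of Fisher's rule may also be chosen, a weight attains $\rho^*$ for all $\beta$ if and only if $\gamma=1/2$.

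**MSC2020 subject classifications:** Primary 62H30; secondary 62C20, 62G30.

**Keywords and phrases:** High-dimensional data, rare and weak model, selection bias, higher criticism, class imbalance, lower bound.

**Contents**

1. Introduction
2. Model and problem
3. Classification when the cut-off is zero
4. Classification when the cut-off is free
5. Concluding remarks
6. Proof of Lemmas

## 1. Introduction

When features far outnumber observations, a classifier is often built in two steps: a small set of features is selected, and Fisher's rule is applied to that set. The rare and weak model, indexed by a sparsity parameter $\beta$ and a strength parameter $r$, gives a precise way to judge such procedures. A curve $r=\rho^*(\beta)$ separates the problems that can be solved from those that cannot (see Ingster et al. [6] and Jin [7]).

Selection by higher criticism attains this boundary. This was shown by Donoho and Jin [3] for the ideal threshold and by Fan et al. [4] for the empirical threshold with a known sparse precision matrix. Moryoussef and Kipnis [10] recently obtained a multiclass analogue. In these three studies the classes enter symmetrically, and [10] leaves unbalanced designs open.

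Pavlenko et al. [11] considered features that come in independent blocks. They proved that a selector based on Lepski's method [8, 2] classifies successfully when $r>\beta$, or when $r>\beta+\theta/2$ if the covariance matrix is estimated. For smaller $r$ they recommended thresholds derived from weighted Kolmogorov–Smirnov statistics, which they examined only numerically.

Their model is not symmetric, because only one class mean is estimated. Asymmetry is known to bias Fisher's rule (see, for example, Huang et al. [5] and Mojiri et al. [9]), and Blagus and Lusa [1] observed in simulations that selection increases the bias. We are not aware of an earlier sharp boundary for this effect, or of a lower bound above $\rho^*$ that covers all selectors.

In this paper, we prove such a lower bound and find the success region of each classifier in [11], up to its boundary. The resulting order reverses the one recommended there. Lepski's selector, designed for strong signals, has the largest success region of all selectors. The Kolmogorov–Smirnov selectors have strictly smaller regions.

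The reason is that a selected block looks stronger than it is, so the estimated midpoint of the two classes can move beyond one of the class means. Whether this happens depends on two constants: the proportion of useless blocks among those selected, and the ratio of true to apparent strength.

For the ideal higher criticism threshold and equal signal strengths, both constants were computed by Donoho and Jin [3]. The line $r=\beta/3$ appears in their work as an internal division of the success region. They also showed that false discovery rate thresholding is suboptimal. Our Lemma 3 extends their calculation to the empirical threshold, general weights and, as an inequality, unequal strengths.

Section 2 describes the models. Section 3 contains the lower bound and the analysis of both types of selector. Section 4 shows what is gained by moving the cut-off. Concluding remarks are in Section 5, and Lemmas 1–3 are proved in Section 6.

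All limits are taken as $b\to\infty$, and "w.h.p." means with probability tending to one. We write $x_+=\max(x,0)$, $\mathbb I$ for an indicator, and $\Phi$ for the standard normal cdf. The letters $\eta$ and $C$ denote small and large positive constants, independent of $b$, whose values may change. We put
$$\ell=\sqrt{2\log b},\qquad \tau_0=\sqrt r\,\ell .$$

## 2. Model and problem

Let $\Pi_l=N(\mu_l,\Sigma)$, $l=1,2$, and $\mu=\mu_2-\mu_1$. The matrix $\Sigma=\mathrm{Diag}(\Sigma_{[1]},\dots,\Sigma_{[b]})$ has positive definite blocks of a fixed known size $p_0\ge1$. We observe independent training samples from the two populations, and an independent vector $X_0$ from one of them.

**Model I** (the model of [11]). It is known that $\mu_1=0$, and both samples have size $n$. Let $\hat\mu_1=0$, let $\hat\mu_2$ be the second sample mean, and put $\nu=2n-1$ and $c=1/2$.

**Model II.** Both means are unknown, and the sample sizes are $n_1\ge n_2$. Let $\hat\mu_1,\hat\mu_2$ be the sample means, and put
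$$n=\frac{n_1n_2}{n_1+n_2},\qquad \nu=n_1+n_2-2,\qquad c=\frac{n_1-n_2}{2n_1}.$$

The number $c\in[0,1/2]$ measures the asymmetry. Put $\hat\mu=\hat\mu_2-\hat\mu_1$. If $\Sigma$ is known, let $\hat\Sigma_{[k]}=\Sigma_{[k]}$. Otherwise, let $\hat\Sigma_{[k]}$ be the pooled estimator with $\nu$ degrees of freedom. *Every result below holds in both cases.*

We consider the classifiers
$$\psi_{\omega,h}=\mathbb I\Big\{\sum_{k=1}^b\omega_k\Big(X_{0,[k]}-\frac{\hat\mu_{1,[k]}+\hat\mu_{2,[k]}}2\Big)^{\!\top}\hat\Sigma_{[k]}^{-1}\hat\mu_{[k]}\le h\Big\},\tag{2.1}$$
where the value 1 assigns $X_0$ to $\Pi_1$. The *selector* $\omega\in\{0,1\}^b$ and the *cut-off* $h\in\mathbb R$ are measurable functions of the training data, and may depend on $\beta,r,\theta$. In Model II we require them to be invariant under a common shift of all observations. Fisher's rule corresponds to $h=0$, and all four classifiers of [11] have the form $\psi_{\omega,0}$.

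### 2.1. Asymptotic regime and sparsity assumption

Throughout the paper,
$$n\sim b^\theta,\qquad 0<\theta<1,\qquad (1-\theta)/2<\beta<1-\theta,\qquad r>0 .$$
Put $\tau_k^2=n\mu_{[k]}^\top\Sigma_{[k]}^{-1}\mu_{[k]}$. The class $\mathbf M_{b,\beta,r}$ consists of all parameters for which $s=\lfloor b^{1-\beta}\rfloor$ *useful* blocks have $\tau_k\ge\tau_0$ and the other, *useless*, blocks have $\tau_k=0$. The strengths of useful blocks need not be equal or bounded above.

Let $\mathcal R(\psi)=\max\{\mathbf E_{\Pi_2}\psi,\ \mathbf E_{\Pi_1}(1-\psi)\}$ be the maximum risk. We say that $\psi$ *succeeds* if $\sup_{\mathbf M_{b,\beta,r}}\mathcal R(\psi)\to0$. We say that it *fails* if $\liminf\sup_{\mathbf M_{b,\beta,r}}\mathcal R(\psi)\ge1/2$, which is the risk of a coin toss.

### 2.2. Classification regions

The classification boundary of [6, 4, 11] is
$$\rho^*(\beta)=\begin{cases}\beta-(1-\theta)/2,&\beta\le 3(1-\theta)/4,\\ \big(\sqrt{1-\theta}-\sqrt{1-\theta-\beta}\big)^2,&\beta>3(1-\theta)/4.\end{cases}$$
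Put $\lambda(x)=\beta+(x-\sqrt r)_+^2$. When all useful blocks have strength $\tau_0$, a threshold $x\ell$ retains on average about $b^{1-\lambda(x)}$ useful and $b^{1-x^2}$ useless blocks. The function $x^2-\lambda(x)$ is strictly increasing on $[0,\infty)$. Its root $x_*$ and the associated relative overshoot $a_*$ are
$$x_*=\begin{cases}(\beta+r)/(2\sqrt r),&r<\beta,\\ \sqrt\beta,&r\ge\beta,\end{cases}\qquad a_*=\Big(1-\frac{\sqrt r}{x_*}\Big)_+=\frac{(\beta-r)_+}{\beta+r}.$$
When $c\to c_0\in(0,1/2]$, define
$$\rho_{\rm sel}(\beta)=\max\Big\{\frac{c_0\beta}{2-c_0},\ \big(\sqrt{1-\theta}-\sqrt{1-\theta-\beta}\big)^2\Big\}.$$
Then $r>\rho_{\rm sel}(\beta)$ if and only if $c_0x_*<\sqrt r$ and $x_*^2<1-\theta$. For every $c_0>0$ we have $\rho_{\rm sel}(\beta)>\rho^*(\beta)$ when $\beta<3(1-\theta)/4$.

Table 1 lists our results for Model I. Each procedure succeeds above its boundary and fails below it.

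*Table 1. Exact boundaries in Model I, for known or estimated $\Sigma$.*

| Selector | Cut-off | Boundary |
|---|---|---|
| Best possible | $0$ | $\max\{\beta/3,\rho^*(\beta)\}$ |
| Lepski's, without inflation | $0$ | $\max\{\beta/3,\rho^*(\beta)\}$ |
| Weights $q_{-1/2},q_0,q_{1/2}$ of [11] | $0$ | $\max\{3\beta/5,\rho^*(\beta)\}$ |
| Weight $q_{1/4}$ of [11], for $\theta\ge1/3$ | $0$ | $\max\{7\beta/9,\rho^*(\beta)\}$ |
| Weights $q_{-1/2},q_0,q_{1/2}$ | $h^\circ$ in (3.7) | $\rho^*(\beta)$ |

## 3. Classification when the cut-off is zero

### 3.1. Some useful statistics

Put
$$\xi_k=\sqrt n\,\Sigma_{[k]}^{-1/2}\mu_{[k]},\qquad Y_k=\sqrt n\,\Sigma_{[k]}^{-1/2}\hat\mu_{[k]},\qquad W_k=\Sigma_{[k]}^{-1/2}\hat\Sigma_{[k]}\Sigma_{[k]}^{-1/2}.$$
Then $\|\xi_k\|=\tau_k$ and $Y_k\sim N(\xi_k,I)$, and all the $Y_k$ and $W_k$ are independent. Define
$$A=\sum_k\omega_k\xi_k^\top W_k^{-1}Y_k,\qquad B=\sum_k\omega_kY_k^\top W_k^{-1}Y_k,\qquad \Gamma=\sum_k\omega_k\|W_k^{-1}Y_k\|^2 .$$

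In Model I, let $\bar X=0$ and let $\mathcal F$ be the $\sigma$-field of the training data. In Model II, let $\bar X$ be the mean of all training observations and let $\mathcal F$ be generated by their deviations from $\bar X$. In both models $\omega$ and $h$ are $\mathcal F$-measurable, and $X_0-\bar X$ is independent of $\mathcal F$.

Put $\kappa=1/(2-2c)$. The midpoint in (2.1) equals $\bar X+\kappa c\hat\mu$. The vector $X_0-\bar X$ has mean $\kappa\mu$ under $\Pi_2$ and $\kappa(2c-1)\mu$ under $\Pi_1$, and covariance $(1+O(1/n))\Sigma$. Multiplying the sum in (2.1) by $n/\kappa$, we find that the error probabilities under $\Pi_1$ and $\Pi_2$, given $\mathcal F$, are
$$P_1=\Phi\Big(\frac{-(1-2c)A-cB-H}{\sigma\sqrt\Gamma}\Big),\qquad P_2=\Phi\Big(\frac{H+cB-A}{\sigma\sqrt\Gamma}\Big).\tag{3.1}$$
Here $H=nh/\kappa$ and $\sigma^2\sim n/\kappa^2\asymp n$. If no block is selected, then $P_1+P_2=1$, with $P_2=1$ when $h=0$.

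The selectors of [11] threshold the statistics $R_k\ge0$ given by
$$R_k^2=\|Y_k\|^2\quad(\Sigma\text{ known}),\qquad R_k^2=\frac{\nu-p_0+1}{\nu}\,Y_k^\top W_k^{-1}Y_k\quad(\Sigma\text{ estimated}).$$
In the notation of [11], these are $\tilde T_{k,b}$ and $p_0\hat T_{k,b}$. Chi-square tail bounds and the union bound show that w.h.p.
$$\max_k\|W_k-I\|\le n^{-1/3},\qquad \max_k\|Y_k-\xi_k\|\le2\ell .\tag{3.2}$$
On this event, $R_k^2$, $\|Y_k\|^2$, $Y_k^\top W_k^{-1}Y_k$ and $\|W_k^{-1}Y_k\|^2$ agree up to factors $1+o(1)$, uniformly in $k$. We use this without further comment.

To prove success, it is enough to show that $P_1+P_2\to0$ in probability along an arbitrary sequence of parameters in $\mathbf M_{b,\beta,r}$. The lemmas refer to such a sequence.

Let $G_\tau(t)=\mathbf P(R_k\ge t)$ when $\tau_k=\tau$. This function is nondecreasing in $\tau$. Let $N_1(t)$ and $N_0(t)$ count the useful and useless blocks with $R_k\ge t$, and put
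$$N=N_0+N_1,\qquad S(t)=\mathbf EN_1(t),\qquad F(t)=bG_0(t).$$

**Lemma 1.** *Fix $C>1$. Uniformly in $\tau\ge0$,*
$$G_\tau(x\ell)=b^{-(x-\tau/\ell)_+^2+o(1)},\qquad 0\le x\le C,\tag{3.3}$$
$$\frac{G_\tau(t')}{G_\tau(t)}=(1+o(1))\exp\Big\{-\int_t^{t'}\big[(y-\tau)_++O(1)\big]dy\Big\},\qquad \frac\ell C\le t\le t'\le C\ell.\tag{3.4}$$
*Also, $G_0(x\ell)\asymp\ell^{p_0-2}b^{-x^2}$ for $1/C\le x\le C$. For a nonrandom set $I$ of blocks, let $N_I(t)=\#\{k\in I:R_k\ge t\}$. Then w.h.p.*
$$|N_I(t)-\mathbf EN_I(t)|\le\ell^2\sqrt{\mathbf EN_I(t)}+\ell^4\quad\text{for all }t\ge0.\tag{3.5}$$

In particular, w.h.p.
$$F(t)+S(t)\le C\ell^4N(t)\quad\text{whenever }N(t)\ge1.\tag{3.6}$$

For a threshold $\hat t$, write $\hat N_i=N_i(\hat t)$, $\hat N=N(\hat t)$ and $\hat f=\hat N_0/\hat N$. As in [11], the corresponding selector is $\omega_k=\mathbb I(R_k>\hat t)$. It omits at most one of the blocks counted by $\hat N$, which affects none of our estimates. We shall also use the data-driven cut-off
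$$h^\circ=\kappa\Big(\sqrt{(B/n)\log b}-cB/n\Big),\qquad B/n=\sum_k\omega_k\hat\mu_{[k]}^\top\hat\Sigma_{[k]}^{-1}\hat\mu_{[k]}.\tag{3.7}$$

**Lemma 2.** *Let $\hat t$ be a function of $R_1,\dots,R_b$ that w.h.p. exceeds a positive constant.*

*(i) If $\max_k\tau_k=O(\ell)$ and w.h.p. $\hat N_1^2\le b^{\theta-\eta}\hat N$, then $P_1+P_2\ge1-o_{\mathbf P}(1)$ for every cut-off.*

*(ii) If w.h.p. $\hat t\ge\eta\ell$ and $\hat N_1^2\ge b^{\theta+\eta}\hat N>0$, then $P_1+P_2=o_{\mathbf P}(1)$ for $h=h^\circ$. If $c=0$, the same holds for $h=0$.*

*(iii) Let $c\to c_0>0$, and let $a\in(0,1)$ and $f_0\in[0,1)$ satisfy $(1-a)(1-f_0)>c_0$. Suppose that $\hat f\le f_0+o_{\mathbf P}(1)$ and that w.h.p.*
$$\hat t\ge\eta\ell,\qquad \hat N_1\ge b^\eta\max\big\{b^\theta,\ b^{1-\lambda(\sqrt r/(1-a))}\big\}.$$
*Then $P_1+P_2=o_{\mathbf P}(1)$ for $h=0$.*

### 3.2. Lower bound for an arbitrary selector

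The first theorem is not restricted to threshold rules.

**Theorem 1.** *Assume one of the following.*

*(i) $c\to c_0>0$ and $r<\rho_{\rm sel}(\beta)$.*

*(ii) $c=b^{-\delta+o(1)}$ with $\delta>0$, $3r<\beta-\delta$, and $(\beta+r-\delta)^2/(4r)>1-\theta-2\delta$.*

*Then*
$$\liminf_{b\to\infty}\ \inf_\omega\ \sup_{\mathbf M_{b,\beta,r}}\mathbf E_{\Pi_2}\psi_{\omega,0}\ge\frac12 .$$

*Proof.* In both cases $r<\beta$. Take $\Sigma=I$, $\mu_1=0$, and the following prior. Form $s$ disjoint groups of $g=\lfloor b/s\rfloor$ blocks. Independently in each group, choose one block uniformly and give it $\xi_k=\pm\tau_0e_1$ with a random sign, where $e_1$ is the first coordinate vector. All other blocks are useless. It suffices to show that, under this prior, $P_2\ge1/2-o_{\mathbf P}(1)$ for every sequence of selectors.

Put $y_k=e_1^\top Y_k$ and $L_k=b^{-r}\cosh(\tau_0y_k)$. Given $\mathcal F$, the groups are independent. Block $k$ is useful with conditional probability $\pi_k=L_k/\sum_jL_j$, where the sum is over its group, and $\pi_k=0$ outside the groups. The posterior mean $m_k=\mathbf E(\xi_k\mid\mathcal F)=\pi_k\tau_0\tanh(\tau_0y_k)e_1$ satisfies
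$$\|m_k\|\le\pi_k\tau_0\min\{1,\tau_0\|Y_k\|\}.\tag{3.8}$$

Each group contributes at most one nonzero term to $A$, so $\mathbf{Var}(A\mid\mathcal F)\le\tau_0^2\Gamma$. Since $\tau_0/\sigma\to0$, Chebyshev's inequality and (3.1) reduce the theorem to
$$\sum_k\omega_kZ_k\le o_{\mathbf P}(1)\,\sigma\sqrt\Gamma,\qquad Z_k=(m_k-cY_k)^\top W_k^{-1}Y_k.\tag{3.9}$$
On the event (3.2), $Z_k\le\|W_k^{-1}Y_k\|(\|m_k\|-c\|Y_k\|/2)$. Hence, with $u=c/(2\tau_0^2)$, relation (3.8) gives
$$Z_k\le\tau_0\|W_k^{-1}Y_k\|\,\pi_k\,\mathbb I(\pi_k\ge u).\tag{3.10}$$

Next we bound $\pi_k$. For the $g-1$ useless blocks of a group, the variables $L_j\mathbb I(|y_j|\le\tau_0)$ are independent, lie in $[0,b^r]$, and have mean $1/2+o(1)$. By Bernstein's inequality (Fact 1 in Section 6), their sum is below $g/4$ with probability at most $2\exp(-\eta gb^{-r})$. As $r<\beta$, w.h.p.
$$\pi_k\le\min\{1,w_k\}\quad\text{for all }k,\qquad w_k=4L_k/g.\tag{3.11}$$

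Suppose first that $c\to c_0$ and $c_0x_*>\sqrt r$. Fix $x\in(\sqrt r/c_0,x_*)$. If $\|Y_k\|\le x\ell$, then $w_k\le b^{2x\sqrt r-r-\beta+o(1)}<u$, so $Z_k\le0$ by (3.10). If $\|Y_k\|>x\ell$, then $\|m_k\|\le\tau_0\le(c_0-\eta)\|Y_k\|$, and again $Z_k\le0$. Thus (3.9) holds.

The remaining cases are (ii), and (i) with $x_*^2>1-\theta$. In the latter we set $\delta=0$. By (3.10), (3.11) and the Cauchy–Schwarz inequality, w.h.p.
$$\sum_k\omega_kZ_k\le\tau_0\sqrt{\Gamma D},\qquad D=\sum_k\min\{1,w_k\}^2\,\mathbb I(w_k\ge u).$$
The marginal law of $y_k$ has density at most $1+w_k$ with respect to $N(0,1)$. For $\alpha\ge1$,
$$(1+w)\min\{1,w\}^2\,\mathbb I(w\ge u)\le2w^\alpha u^{-(\alpha-2)_+}.$$
By convexity, the $N(0,1)$-expectation of $L_k^\alpha$ is at most $b^{\alpha(\alpha-1)r}$. Therefore
$$\mathbf ED\le b^{1-\alpha\beta+\alpha(\alpha-1)r+\delta(\alpha-2)_++o(1)}.$$
Take $\alpha=(\beta+r-\delta)/(2r)$, which exceeds 1 in case (i) and 2 in case (ii). The exponent becomes $1-2\delta-(\beta+r-\delta)^2/(4r)<\theta$. Hence $\tau_0^2D=o_{\mathbf P}(\sigma^2)$, and (3.9) follows. □

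**Remark 1.** If $n_1=n_2+1$, then $\delta=\theta$. For every $\theta<1/3$, condition (ii) holds at the points above $\rho^*$ that are close enough to $(\beta,r)=((1-\theta)/2,0)$.

For example, take $(\theta,\beta,r)=(0.2,0.41,0.03)$, so that $\rho^*(\beta)=0.01$. With $n_1=n_2$, Fisher's rule with the higher criticism selector succeeds, by Theorem 4 below. With one more observation from $\Pi_1$, Fisher's rule fails for every shift-invariant selector.

### 3.3. Classification rule with Lepski's threshold

We recall the construction of [11]. Take an equally spaced grid $\beta_1<\dots<\beta_M$ filling $((1-\theta)/2,1-\theta)$, with $\log b\ll M\ll b$. This is the range prescribed in [11], although the offset $(1-\theta)/2$ is missing from formula (3.6) there.

Let $\epsilon\to0$ with $\epsilon\log b/\log\log b\to\infty$, and let $\vartheta_b\to\infty$ with $\vartheta_b=o(b^{\epsilon/2}\log^{1-p_0/2}b)$. Put $t_j^2=(2\beta_j+\epsilon)\log b$ and $v_j=b^{1-\beta_j}/\vartheta_b$. For a constant $\zeta\ge0$, define
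$$\hat m=\max\{m:N(t_j)-N(t_m)\le v_j\text{ for all }j\le m\},\qquad \hat t^{\,2}=t_{\hat m}^2+\zeta\ell^2.\tag{3.12}$$
Theorems 1 and 2 of [11] concern $\zeta=0$ and $\zeta=\theta/2$, respectively.

**Theorem 2.** *Let $c\to c_0>0$, let $\omega$ be the selector with threshold (3.12), and put*
$$x_L=\Big(\min\Big\{\frac{(\beta+r)^2}{4r},\,1-\theta\Big\}+\zeta\Big)^{1/2}.$$
*Then $\psi_{\omega,0}$ succeeds if $c_0x_L<\sqrt r$ and $\lambda(x_L)<1-\theta$. It fails if either inequality is strictly reversed. In particular, for $\zeta=0$ it succeeds whenever $r>\rho_{\rm sel}(\beta)$, so the region in Theorem 1(i) is sharp.*

*Proof.* Put $x^\circ(y)=\min\{(\beta+y^2)/(2y),\sqrt{1-\theta}\}$. By Lemma 1, uniformly in $j$,
$$v_j=b^{1-(t_j/\ell)^2+o(1)}\ge b^{\theta-o(1)},\qquad F(t_j)=o(v_j).\tag{3.13}$$

*Success.* We first show that
$$\hat N_1\ge b^{1-\lambda(x_L)-o_{\mathbf P}(1)}.\tag{3.14}$$
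We may argue along subsequences. By (3.2), all blocks with $\tau_k\ge(\sqrt{1+\zeta}+3)\ell$ are selected. If there are at least $s/2$ of them, (3.14) holds. Otherwise, some interval of length one contains $\tau_k$ for at least $s/(C\ell)$ useful blocks. We may assume that $\tau_k/\ell\to y\in[\sqrt r,\infty)$ for these blocks.

Suppose that $x^\circ(y)<x<x'<\sqrt{1-\theta}$. Then $\beta+(x-y)^2<x^2$, so there is $z\in(x,x')$ with $\beta+(z-y)^2<x^2$. Since $x>\sqrt\beta$, there are grid points with $t_j/\ell\to x$ and $t_m/\ell\to x'$.

For each of the blocks just chosen, $Y_k$ falls in the unit ball about $z\ell\xi_k/\tau_k$ with probability $b^{-(z-y)^2+o(1)}$. On (3.2), this implies $t_j<R_k<t_m$. Hence w.h.p.
$$N(t_j)-N(t_m)\ge b^{1-\beta-(z-y)^2-o(1)}>v_j,$$
which excludes $m$ and all larger indices in (3.12). It follows that $t_{\hat m}/\ell\le x^\circ(y)+o_{\mathbf P}(1)$. This bound is trivial if $x^\circ(y)=\sqrt{1-\theta}$.

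The slope of $x^\circ$ is at most $1/2$, so $\sqrt{x^\circ(y)^2+\zeta}-y$ decreases in $y$. Consequently $\hat t/\ell-y\le x_L-\sqrt r+o_{\mathbf P}(1)$. Applying (3.3) and (3.5) to the chosen blocks gives (3.14).

Next we show that $\hat f=o_{\mathbf P}(1)$. If $\hat m=M$, then $\hat N_0\le b^{\theta+o(1)}=o(\hat N_1)$ by (3.14). If $\hat m<M$, then $N(t_j)>v_j$ for some $j\le\hat m$. By (3.5) and (3.13), $S(t_j)\ge v_j/2$, so $F(t_j)/S(t_j)=o(1)$. By (3.4),
$$F(\hat t)/S(\hat t)\le(1+o(1))F(t_j)/S(t_j).$$
Now (3.5) and (3.14) give $\hat f=o_{\mathbf P}(1)$.

Finally, choose $a$ with $(1-\sqrt r/x_L)_+<a<1-c_0$. Then $\lambda(\sqrt r/(1-a))>\lambda(x_L)$, and Lemma 2(iii) applies with $f_0=0$.

*Failure.* Let all useful blocks have strength $\tau_0$, and fix $x<x^\circ(\sqrt r)$. Then $\beta+(z-\sqrt r)^2\ge z^2+\eta$ for $0\le z\le x$. For a useful block, $\mathbf P(|R_k-\tau_0|\ge u\ell)\le b^{-u^2+o(1)}$, uniformly for bounded $u\ge0$. Thus the expected number of blocks with $t_j\le R_k\le x\ell$ is at most
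$$F(t_j)+b^{1-(t_j/\ell)^2-\eta+o(1)}=o(v_j).$$
By Fact 1 and the union bound, w.h.p. none of these counts exceeds its $v_j$. Hence $\hat t/\ell\ge x_L-o_{\mathbf P}(1)$.

If $c_0x_L>\sqrt r$, then w.h.p. $A\le(1+o(1))(\tau_0/\hat t)B\le cB$, so $P_2\ge1/2$. If $\lambda(x_L)>1-\theta$, then w.h.p. $\hat N_1\le b^{\theta-\eta}$, and Lemma 2(i) applies.

For the last assertion, let $\zeta=0$. If $\rho_{\rm sel}(\beta)<r<\beta$, then $x_L=x_*$ and $\lambda(x_L)=x_*^2$. If $r\ge\beta$, then $x_L\le\sqrt r$. In either case both conditions for success hold. □

**Remark 2.** With $\zeta=0$, the success region is the same for known and estimated $\Sigma$. The inflation by $\theta/2$ in [11] is therefore unnecessary.

### 3.4. Classification rule with a weighted Kolmogorov–Smirnov threshold

Fix $\alpha_0\in(0,1/2)$. A *weight of index* $\gamma\in(0,1)$ is a continuous function $q:(0,\alpha_0]\to(0,\infty)$ such that $q(zu)/q(u)\to z^\gamma$ as $u\downarrow0$, for each $z>0$. In [11], the weights
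$$\sqrt{u(1-u)}\Big(\log\log\frac1{u(1-u)}\Big)^{j/2},\qquad j=0,1,2,$$
are denoted by $q_{-1/2},q_0,q_{1/2}$. They have index $1/2$, and the first gives higher criticism. The weight $q_{1/4}(u)=(u(1-u))^{1/4}$ has index $1/4$.

The thresholds (3.29) and (4.12) of [11] are obtained by taking $\hat t$ to maximize
$$K(t)=\frac{N(t)-F(t)}{b\,q(N(t)/b)}\qquad\text{over }\{t:1\le N(t)\le\alpha_0b\}.\tag{3.15}$$
Indeed, $K$ increases between consecutive order statistics, so the maximum is attained at one of the $R_k$. The constraint on $N$ ensures that $\hat t$ exceeds a positive constant w.h.p.

Define
$$\varphi(x)=\lambda(x)-\gamma\min\{x^2,\lambda(x)\},\qquad x_\gamma=\min\Big\{x_*,\frac{\sqrt r}{1-\gamma}\Big\},$$
$$E_\gamma=\varphi(x_\gamma)=\lambda(x_\gamma)-\gamma x_\gamma^2,\qquad \bar E_\gamma=\min\{1/2,1-\gamma\}.$$
Differentiation shows that $\varphi$ strictly decreases on $[0,x_\gamma]$ and is nondecreasing afterwards. If $r<\beta$, it strictly increases afterwards. Also, $x_\gamma=x_*$ exactly when $a_*\le\gamma$. Up to factors $b^{o(1)}$, signals of strength $\tau_0$ contribute $b^{-E_\gamma}$ to $\max K$, and random fluctuations contribute at most $b^{-\bar E_\gamma}$.

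**Lemma 3.** *Let $\hat t$ be given by (3.15), and put $\hat a=(1-\tau_0/\hat t)_+$.*

*(i) If $E_\gamma<\bar E_\gamma$, then w.h.p. $\hat t\ge\eta\ell$ and*
$$(\hat N_1/b)(\hat N/b)^{-\gamma}\ge b^{-E_\gamma-o(1)},\qquad\text{so that}\quad \hat N_1\ge b^{1-E_\gamma/(1-\gamma)-o(1)}.\tag{3.16}$$
*Moreover,*
$$(1-\hat f)(1-\hat a)\ge1-\hat a/\gamma-o_{\mathbf P}(1).\tag{3.17}$$

*(ii) Suppose in addition that $r<\beta$ and all useful blocks have strength $\tau_0$. Then $\hat t/\ell\to x_\gamma$ in probability, and (3.17) is an equality up to $o_{\mathbf P}(1)$.*

*(iii) If $\gamma<1/2<E_\gamma$ and all useful blocks have strength $\tau_0$, then w.h.p. $\hat N_1^2\le b^{\theta-\eta}\hat N$.*

*(iv) If $\gamma\ge1/2$ and $E_\gamma>(1-\gamma)(1-\theta)$, then w.h.p. $\hat N\le b^{\theta-\eta}$ along some sequence of parameters in $\mathbf M_{b,\beta,r}$ with $\max_k\tau_k=O(\ell)$.*

**Theorem 3.** *Let $c\to c_0>0$, and let $\omega$ be given by (3.15) with a weight of index $\gamma\in(0,1)$. Put $Q=\min\{1-\theta,\,1/(2-2\gamma)\}$. Then $\psi_{\omega,0}$ succeeds if*
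$$a_*<\gamma(1-c_0)\quad\text{and}\quad x_*^2<Q,\tag{3.18}$$
*and fails if either inequality is strictly reversed. Thus, for $\beta<Q$, its boundary is*
$$r=\max\Big\{\frac{1-\gamma(1-c_0)}{1+\gamma(1-c_0)}\,\beta,\ \big(\sqrt Q-\sqrt{Q-\beta}\big)^2\Big\},$$
*and for $\beta>Q$ it fails for every $r$.*

*Proof. Success.* Under (3.18), $x_\gamma=x_*$ and $E_\gamma=(1-\gamma)x_*^2<\bar E_\gamma$. By (3.16), w.h.p. $\hat N_1\ge b^{1-x_*^2-o(1)}$.

Choose $a\in(a_*,\gamma(1-c_0))$ and put $x_a=\sqrt r/(1-a)$. Both $x_a^2$ and $\lambda(x_a)$ exceed $x_*^2$. Define $f_0\in(0,1)$ by $(1-f_0)(1-a)=1-a/\gamma$, and note that this product exceeds $c_0$.

If $\hat t>x_a\ell$, then $\hat N_0=o(\hat N_1)$ by Lemma 1. If $\hat t\le x_a\ell$, then $\hat a\le a$. Since $(1-z/\gamma)/(1-z)$ decreases in $z$, relation (3.17) then gives $\hat f\le f_0+o_{\mathbf P}(1)$. Thus all conditions of Lemma 2(iii) hold.

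*Failure.* We may assume that $E_\gamma\ne1/2$. For $r\ge\beta$, the hypothesis forces $E_\gamma=(1-\gamma)\beta>1/2$. For $r<\beta$, the exponent $E_\gamma$ strictly decreases in $r$. We may then increase $r$ slightly, because this preserves the hypothesis, shrinks $\mathbf M_{b,\beta,r}$, and does not change the classifier.

If $x_*^2>1-\theta$, Theorem 1 applies. Otherwise $E_\gamma\le(1-\gamma)x_*^2<1-\gamma$. Let all useful blocks have strength $\tau_0$. If $E_\gamma>1/2$, then $\gamma<1/2$, and Lemmas 3(iii) and 2(i) apply.

There remains the case $E_\gamma<\bar E_\gamma$. Here $a_*>\gamma(1-c_0)$. Indeed, otherwise $x_\gamma=x_*$ and $x_*^2\le Q$, so neither inequality in (3.18) would be strictly reversed. In particular $r<\beta$, and Lemma 3(ii) gives $\hat t/\ell\to x_\gamma>\sqrt r$ and $\hat a\to\min\{a_*,\gamma\}$.

By Lemma 1, for each $\eta>0$ only $o_{\mathbf P}(\hat N_1)$ useful blocks have $R_k>\hat t+\eta\ell$. Moreover, all $R_k$ are $O(\ell)$. Therefore
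$$A\le(1+o_{\mathbf P}(1))\,\tau_0\hat t\hat N_1,\qquad B\ge(1-o_{\mathbf P}(1))\,\hat t^{\,2}\hat N.$$
By the equality in (3.17),
$$A/B\le(1-\hat f)(1-\hat a)+o_{\mathbf P}(1)=1-\min\{a_*/\gamma,1\}+o_{\mathbf P}(1).$$
The limit is less than $c_0$, so w.h.p. $P_2\ge1/2$. □

**Remark 3.** For $\gamma=1/2$, the boundary is $\max\{(1+c_0)\beta/(3-c_0),\,\rho^*(\beta)\}$. Slowly varying factors in the weight have no effect on it. For $q_{1/4}$ and $\theta<1/3$, the classifier fails on the whole strip $2/3<\beta<1-\theta$, however large $r$ is.

## 4. Classification when the cut-off is free

We now separate the loss caused by the cut-off from the loss caused by the weight. Define
$$J_\gamma=\lambda(x_\gamma)+\max\Big\{1,\frac\gamma{1-\gamma}\Big\}\big(\lambda(x_\gamma)-x_\gamma^2\big).$$
For $\gamma\ge1/2$ we have $J_\gamma=E_\gamma/(1-\gamma)$. For $\gamma\le1/2$, since $\lambda(x_\gamma)\ge x_\gamma^2$,
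$$J_\gamma=2E_\gamma-(1-2\gamma)x_\gamma^2\ge E_\gamma/(1-\gamma).\tag{4.1}$$

**Theorem 4.** *Consider either model, with any sequence of values of $c$. Let $\omega$ be given by (3.15) with a weight of index $\gamma\in(0,1)$.*

*(i) If $J_\gamma<1-\theta$ and $E_\gamma<1/2$, then $\psi_{\omega,h^\circ}$ succeeds. If $c=0$, so does $\psi_{\omega,0}$.*

*(ii) If $J_\gamma>1-\theta$ or $E_\gamma>1/2$, then $\psi_{\omega,h}$ fails for every cut-off $h$.*

*(iii) For $\gamma=1/2$, the conditions in (i) are equivalent to $r>\rho^*(\beta)$. For $\gamma\ne1/2$ and every $\beta<3(1-\theta)/4$, case (ii) holds for all $r$ slightly above $\rho^*(\beta)$.*

The success statement for $\gamma=1/2$ is the analogue, in the present models, of the optimality of higher criticism proved in [3, 4, 10]. The new content is the exact loss for every other index.

*Proof.* (i) The assumptions imply $E_\gamma<\bar E_\gamma$. Put $u_1=\hat N_1/b$ and $u=\hat N/b$. By Lemmas 3(i) and 2(ii), it suffices to show that
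$$u_1^2/u\ge b^{-J_\gamma-o_{\mathbf P}(1)}.\tag{4.2}$$
For $\gamma\ge1/2$, this follows from (3.16) and
$$(u_1^2/u)^{1-\gamma}=u_1u^{-\gamma}(u/u_1)^{2\gamma-1}\ge u_1u^{-\gamma}.$$

Let $\gamma<1/2$, and fix a small $\eta>0$. If $\hat f\le1/2$ or $\hat a\le\gamma-\eta$, then $1-\hat f$ is bounded away from zero, using (3.17) in the second case. Thus $u_1^2/u\asymp u_1$, and (3.16) and (4.1) give (4.2).

Otherwise, $\hat N\le2\hat N_0$ and $\hat t\ge(x_\gamma-C\eta)\ell$. As $x_\gamma^2\le J_\gamma<1$, Lemma 1 gives $u\le b^{-x_\gamma^2+C\eta}$. By (3.16),
$$u_1^2/u\ge b^{-2E_\gamma-o(1)}u^{2\gamma-1}\ge b^{-J_\gamma-C\eta}.$$
Since $\eta$ is arbitrary, (4.2) follows.

(ii) If $\gamma\ge1/2$, either hypothesis gives $E_\gamma>(1-\gamma)(1-\theta)$, and Lemmas 3(iv) and 2(i) apply.

Let $\gamma<1/2$, and let all useful blocks have strength $\tau_0$. If $E_\gamma>1/2$, use Lemmas 3(iii) and 2(i). Otherwise $J_\gamma>1-\theta$, which forces $r<\beta$, since $J_\gamma=\beta$ for $r\ge\beta$. Increasing $r$ slightly while keeping the classifier fixed, we may assume $E_\gamma<1/2$. Lemmas 3(ii) and 1 then give
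$$\hat N_1^2/\hat N=b^{1-2\lambda(x_\gamma)+x_\gamma^2+o_{\mathbf P}(1)}=b^{1-J_\gamma+o_{\mathbf P}(1)},$$
and Lemma 2(i) applies.

(iii) We have $J_{1/2}=2E_{1/2}$. This equals $2(\beta-r)$ for $r\le\beta/3$ and $x_*^2$ for $r\ge\beta/3$, which proves the first assertion.

For the second, take $r=\rho^*(\beta)<\beta/3$. On $[0,x_*]$, the function $2\lambda(x)-x^2$ has its unique minimum $1-\theta$ at $x=2\sqrt r<x_*$. If $\gamma\ne1/2$, then $x_\gamma\ne2\sqrt r$, so
$$J_\gamma\ge2\lambda(x_\gamma)-x_\gamma^2>1-\theta.$$
Continuity in $r$ completes the proof. □

## 5. Concluding remarks

In the model of [11], the proved success region of Fisher's rule with selected blocks can be enlarged to $r>\max\{\beta/3,\rho^*(\beta)\}$, and the boundary can be lowered no further. Lepski's selector already achieves this, and estimating $\Sigma$ costs nothing.

The remaining region $\rho^*(\beta)<r<\beta/3$ cannot be reached by better selection. It is reached by combining a weight of index $1/2$ with the cut-off (3.7), which does not involve $\beta$ or $r$. The usual bias correction, which subtracts about $p_0$ from each $R_k^2$, is of smaller order: it changes $B$ by a factor $1+o(1)$ when the threshold is of order $\ell$.

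Our results concern Gaussian blocks of a fixed common size and make no claim on the boundary curves themselves. They are asymptotic, so they do not address the finite-sample differences between weights of equal index reported in [11].

## 6. Proof of Lemmas

**Fact 1** (Bernstein's inequality). *If $T$ is a sum of independent $[0,1]$-valued random variables, then for $y>0$*
$$\mathbf P(|T-\mathbf ET|\ge y)\le2\exp\{-y^2/(2\mathbf ET+2y/3)\}.$$

**Fact 2** (Rao [12], Section 8b). *If $\Sigma$ is estimated, then $R_k=\|Y_k\|/U_k$, where $U_k>0$ is independent of $Y_k$ and $(\nu-p_0+1)U_k^2\sim\chi^2_{\nu-p_0+1}$.*

Let $\Lambda(y)=\log\mathbf Ee^{yV}$, where $V$ is the first coordinate of a uniform point on the unit sphere of $\mathbb R^{p_0}$. We shall use the bound
$$0\le y(1-\Lambda'(y))\le C,\qquad y\ge0.\tag{6.1}$$
For $p_0=1$, it holds because $\Lambda'=\tanh$. For $p_0\ge2$, the density of $V$ is proportional to $(1-v^2)^{(p_0-3)/2}$. By Laplace's method, the continuous function in (6.1) then tends to $(p_0-1)/2$ as $y\to\infty$.

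**Proof of Lemma 1.** First let $\Sigma$ be known. The density $g$ of $\|Y_k\|$ is proportional to $t^{p_0-1}e^{-t^2/2+\Lambda(\tau t)}$. By (6.1), $(\log g)'(t)=\tau-t+O(1)$, uniformly in $t\ge1$ and $\tau\ge0$. Hence $G_\tau(t)/g(t)$ lies between the two integrals
$$\int_0^\infty e^{-(t-\tau\pm C)y-y^2/2}\,dy .$$
Their reciprocals are the standard normal hazard rates at $t-\tau\pm C$. The normal hazard rate at $z$ lies between $z_+$ and $z_++1$. Therefore
$$-(\log G_\tau)'(t)=(t-\tau)_++O(1),\qquad t\ge1.$$
Integration gives (3.4). Since $G_\tau(1)\ge G_0(1)>0$, it also gives (3.3). The estimate for $G_0$ is the usual chi-square tail formula.

If $\Sigma$ is estimated, we use Fact 2. We have $|U_k-1|\le n^{-1/3}$ outside an event whose probability is smaller than every power of $1/b$. On the relevant range, the hazard rate above is $O(\ell)$ and the tail is at least a fixed power of $1/b$. Thus the tails of $R_k$ and $\|Y_k\|$ agree up to a factor $1+o(1)$, uniformly in $\tau$ and $2\le t\le C\ell$. For $t\le2$, both tails are bounded away from zero.

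For (3.5), apply Fact 1 with one quarter of the stated deviation at the points where $\mathbf EN_I(t)$ is a positive integer. There are at most $b$ such points, and each exceptional probability is at most $2e^{-\eta\ell^4}$. Monotonicity in $t$ extends the bound to all $t$. □

**Proof of Lemma 2.** (i) We may assume that some block is selected. Then $|A|\le C\ell^2\hat N_1$ and $\Gamma\ge\eta\hat N$. By (3.1),
$$P_1+P_2\ge1-|A|/(\sigma\sqrt\Gamma)=1-o_{\mathbf P}(1).$$

For (ii) and (iii), we first show that
$$A=(1+o_{\mathbf P}(1))\sum_k\omega_k\tau_kR_k.\tag{6.2}$$
Condition on all $\|Y_k\|$ and $R_k$. This fixes the selector. By Fact 2, the direction of $Y_k$ has the same conditional law as it has given $\|Y_k\|$ alone. Hence the nonnegative variable $\tau_k\|Y_k\|-\xi_k^\top Y_k$ has conditional mean $y(1-\Lambda'(y))\le C$, where $y=\tau_k\|Y_k\|$.

By Markov's inequality, the sum of these variables over the selected blocks is $O_{\mathbf P}(\hat N_1)$. On the other hand, $\sum_k\omega_k\tau_kR_k\ge\eta\ell^2\hat N_1$. Replacing $W_k^{-1}$ by $I$ changes the $k$th term of $A$ by $o(1)\tau_kR_k$. This proves (6.2).

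Let $B_1$ and $B_0$ be the sums of $R_k^2$ over the selected useful and useless blocks. Then $B\sim\Gamma\sim B_0+B_1$ and $B_1\ge(\hat N_1-1)\hat t^{\,2}$.

(ii) By (3.2), $R_k\le C\tau_k$ for useful blocks and $R_k\le3\ell$ for useless ones. So w.h.p. $A\ge\eta B_1$, and
$$\frac{A^2}B\ge\frac{\eta B_1^2}{B_1+9\ell^2\hat N}\ge\eta\,\frac{\hat N_1^2}{\hat N}\ge nb^{\eta},$$
with $\eta$ decreased at each step. For $h=h^\circ$ we have $H+cB=\sqrt{nB\log b}=o(A)$. Both arguments in (3.1) then tend to $-\infty$. If $c=h=0$, both equal $-A/(\sigma\sqrt\Gamma)$, which also tends to $-\infty$.

(iii) Call a useful block *inflated* if $\tau_k<(1-a)R_k$. On (3.2), inflated blocks have $\tau_k,R_k\le C\ell$. By (3.3), the expected number of inflated blocks with $\tau_k\le C\ell$ is at most $b^{1-\lambda(\sqrt r/(1-a))+o(1)}$. Their number is therefore $o_{\mathbf P}(\hat N_1)$, and they contribute $o_{\mathbf P}(B_1)$ to $B_1$. By (6.2),
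$$A\ge(1-a-o_{\mathbf P}(1))B_1.$$

If $\hat t>3\ell$, then $B_0=0$. Otherwise, (3.3), (3.5) and (3.6) give $N_0(\hat t+z\ell)=o(\hat N)$ for each fixed $z>0$. In either case $B_0\le(\hat N_0+o_{\mathbf P}(\hat N))\hat t^{\,2}$, so $B_1/B\ge1-f_0-o_{\mathbf P}(1)$.

It follows that w.h.p. $A-cB\ge\eta B$ and $B\ge nb^\eta$. Since $c_0>0$, both probabilities in (3.1) tend to zero. □

**Proof of Lemma 3.** We begin with two bounds. Regular variation gives $q(u)=u^\gamma b^{o(1)}$, uniformly on $[1/b,\alpha_0]$. By (3.5) and (3.6), $N-F\le N_1+C\ell^4\sqrt N$. Hence w.h.p., for all $t$ allowed in (3.15),
$$K(t)\le b^{o(1)}\big\{(N_1/b)(N/b)^{-\gamma}+b^{-1/2}(N/b)^{1/2-\gamma}\big\}.\tag{6.3}$$
The second term in braces is at most $b^{-\bar E_\gamma}$.

Let $I$ be a nonrandom set of at most $s$ blocks of strength $\tau_0$. By (3.5), $N_I\le2\mathbf EN_I+2\ell^4$. We combine this with (3.3), (3.6) and the fact that $z/(F+z)^\gamma$ increases in $z$. W.h.p., for all allowed $t$,
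$$(N_I/b)(N/b)^{-\gamma}\le b^{o(1)}\big\{b^{-\varphi(t/\ell)}+b^{\gamma-1}\big\}.\tag{6.4}$$
For $t>\tau_0+3\ell$ the left side is zero, so only bounded values of $t/\ell$ are needed here.

(i) By (3.3), $sG_0(t)=o(S(t))$ for $\eta\ell\le t\le C\ell$. Thus (3.5) gives, uniformly on this range,
$$N\sim F+S\quad\text{and}\quad N-F\sim S\qquad\text{whenever }S\ge b^\eta\sqrt{F+S}.\tag{6.5}$$

Since $(1-\gamma)x_\gamma^2\le E_\gamma<1-\gamma$, we have $x_\gamma<1$. Also,
$$1-\lambda(x_\gamma)-\tfrac12(1-x_\gamma^2)=\tfrac12+(\tfrac12-\gamma)x_\gamma^2-E_\gamma\ge\bar E_\gamma-E_\gamma>0.$$
At $t=x_\gamma\ell$ we have $S\ge b^{1-\lambda(x_\gamma)-o(1)}$ and $F=b^{1-x_\gamma^2+o(1)}$. So (6.5) applies there, and
$$K(\hat t)\ge K(x_\gamma\ell)\ge b^{-E_\gamma-o(1)}.$$
Together with (6.3), this proves (3.16).

Relation (3.16) has two further consequences. First, $\hat N_1/\sqrt{\hat N}\ge b^{\bar E_\gamma-E_\gamma-o(1)}$. Second, since $\hat N_1\le s$ and $E_\gamma<\varphi(0)=\beta$, we have $\hat N\le b^{1-\eta}$, and therefore $\hat t\ge\eta\ell$.

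We turn to (3.17). If $\hat t>3\ell$, then $\hat f=0$ and the inequality holds. Otherwise, fix $z\in(0,1)$ and put $t'=\hat t+z/\hat t$. By (3.4),
$$F(t')\sim e^{-z}F(\hat t),\qquad (1-o(1))e^{-\hat az}S(\hat t)\le S(t')\le S(\hat t).$$
Thus (6.5) holds at both points, and both are allowed in (3.15).

We have $\hat N/b\to0$, and $q(yu)/q(u)\to y^\gamma$ uniformly on compact sets of $y>0$, by the uniform convergence theorem for regularly varying functions. Using again that $S/(F+S)^\gamma$ increases in $S$, we obtain
$$1\ge\frac{K(t')}{K(\hat t)}\ge(1-o(1))\,e^{-\hat az}\big\{\hat fe^{-z}+(1-\hat f)e^{-\hat az}\big\}^{-\gamma}.$$
Taking logarithms gives
$$z\big\{\gamma(\hat f+(1-\hat f)\hat a)-\hat a\big\}\le Cz^2+o(1),\tag{6.6}$$
with an absolute constant $C$. The expression in braces equals $\gamma\{1-\hat a/\gamma-(1-\hat f)(1-\hat a)\}$. Since $z$ can be arbitrarily small, (3.17) follows.

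(ii) By (3.16), (6.4) and $E_\gamma<1-\gamma$, w.h.p. $\varphi(\hat t/\ell)\le E_\gamma+o(1)$. The minimizer of $\varphi$ is unique, so $\hat t/\ell\to x_\gamma$.

With equal strengths, $S(t')\sim e^{-\hat az}S(\hat t)$ for either sign of $z$. Hence (6.6) also holds for $z\in(-1,0)$, which gives the reverse of (3.17).

(iii) Fix $\eta>0$ with $1-2\beta+2\eta<\theta$. By (6.3) and (6.4), there is $\eta'>0$ such that w.h.p. $\sqrt b\,K(t)\le b^{-\eta'}$ whenever $1\le N(t)\le b^{1-\eta}$.

On the other hand, $S\ge sG_0$. Writing $u=G_0(t)$, we obtain from (3.5)
$$\frac{N(t)-F(t)}{\sqrt b}\ge\frac{N_0(t)-(b-s)u}{\sqrt b}-o(1),$$
uniformly in $t$. By Donsker's theorem, the supremum of the right side over $u\le\alpha_0/2$ converges in law to the supremum of a Brownian bridge on $[0,\alpha_0/2]$. This limit is almost surely positive.

The weight $q$ is bounded, and w.h.p. every $t$ with $u\le\alpha_0/2$ and $N(t)>F(t)$ is allowed in (3.15). Hence w.h.p. $\sqrt b\,K(\hat t)>b^{-\eta'}$. It follows that $\hat N>b^{1-\eta}$ and
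$$\hat N_1^2/\hat N\le b^{1-2\beta+\eta}\le b^{\theta-\eta}.$$

(iv) Choose $\theta'$ with $\max\{0,1-E_\gamma/(1-\gamma)\}<\theta'<\theta$. Give strength $\tau_0+6\ell$ to $s'=\lfloor b^{\theta'}\rfloor$ useful blocks, and strength $\tau_0$ to the other $s-s'$.

At $t=\tau_0+3\ell$ we have $F(t)=o(1)$ and, by (3.2), $N(t)=s'$. So $K(\hat t)\ge(s'/b)^{1-\gamma}b^{-o(1)}$. By (6.3) and (6.4),
$$K(\hat t)\le b^{o(1)}\big\{(s'/b)(\hat N/b)^{-\gamma}+b^{-E_\gamma}+b^{\gamma-1}\big\}.$$
By the choice of $\theta'$, the last two terms are smaller than $(s'/b)^{1-\gamma}$ by a power of $b$. Comparing the two bounds gives $\hat N\le s'b^{o(1)}\le b^{\theta-\eta}$. □
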